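\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{A short proof of the optimal Bahadur-Kiefer rate\\ for GARCH sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of Kulik's theorem that sample quantiles of a
stationary GARCH sequence admit the Bahadur-Kiefer representation with the
i.i.d.\ rate. The proof rests on Bernstein's inequality for blocks of length
$\log^2 n$, and a moment of any positive order is enough.
\end{abstract}

\noindent{\bf Keywords:} Bahadur-Kiefer representation, GARCH sequences,
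empirical process, coupling\\
\noindent{\bf Running title:} GARCH quantiles via short blocks

\section{Introduction}

The GARCH$(p,q)$ model of Engle \cite{Engle} and Bollerslev \cite{Bollerslev}
is a standard description of financial returns. It is given by
\begin{equation}\label{garch}
X_k=\sigma_k\varepsilon_k,\qquad
\sigma_k^2=\delta+\sum_{i=1}^p b_i\sigma_{k-i}^2+\sum_{j=1}^q a_jX_{k-j}^2,
\end{equation}
with $\delta>0$, $a_j,b_i\ge0$, and i.i.d.\ innovations $\varepsilon_k$,
$k\in\mathbb{Z}$, having a density $h$. Adding zero coefficients, we may take
$p,q\ge2$. In terms of
${\bf Y}_k=(\sigma_{k+1}^2,\ldots,\sigma_{k-p+2}^2,X_k^2,\ldots,X_{k-q+2}^2)^T$
the recursion reads ${\bf Y}_k=A_k{\bf Y}_{k-1}+B$, where
$B=(\delta,0,\ldots,0)^T$ and the entries of the matrix $A_k$ are fixed affine
functions of $\varepsilon_k^2$. As in \cite{Kulik-GARCH}, the {\it stationary
GARCH model} is the one that satisfies the criterion of Bougerol and Picard
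\cite{BP}: the Lyapunov exponent
\[
\gamma=\lim_{d\to\infty}d^{-1}\,\Exp\log\|A_d\cdots A_1\|
\]
is negative. The stationary solution is then
\begin{equation}\label{series}
{\bf Y}_{k-1}=B+\sum_{j\ge1}A_{k-1}\cdots A_{k-j}B .
\end{equation}

Let $F$, $f$ and $Q$ be the distribution function, density and quantile function
of $X_1$. Let $F_n$ be the empirical distribution function of $X_1,\ldots,X_n$,
and put $Q_n(y)=\inf\{x:F_n(x)\ge y\}$. We are going to compare the quantile
process and the uniform empirical process,
\[
q_n(y)=n^{1/2}(Q(y)-Q_n(y)),\qquad
\alpha_n(y)=n^{1/2}(F_n(Q(y))-y),\qquad y\in(0,1).
\]

For i.i.d.\ observations, Kiefer \cite{Kiefer}, building on Bahadur
\cite{Bahadur}, showed that the exact almost sure order of
$\sup_y|f(Q(y))q_n(y)-\alpha_n(y)|$ is
\[
r_n=n^{-1/4}(\log n)^{1/2}(\log\log n)^{1/4}.
\]
He required $f$ to be smooth and bounded away from zero on its support.
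Cs\"org\H{o} and R\'ev\'esz \cite{CR} replaced the lower bound by conditions on
the tails.

Under dependence, Babu and Singh \cite{BS} reached the rate $r_n$ for a class of
$\phi$-mixing sequences. For nonlinear time series with geometric moment
contraction, Wu \cite[Theorem 4]{Wu-2005} used a coupling to get
$n^{-1/4}\log^{3/2}n$ on compact subintervals of $(0,1)$. The rate $r_n$ for
linear processes and for GARCH sequences is due to Kulik
\cite{Kulik-linear,Kulik-GARCH}.

Two estimates lie behind such a result: a bound on the increments of the empirical
process, and a uniform law of the iterated logarithm (ULIL). In \cite{Kulik-GARCH}
the first is based on a variance bound which is derived from a martingale
decomposition, the ARCH$(\infty)$ representation, the summability of
$\Cov(X_0^2,X_k^2)$, and the association of the sequence $\{\sigma_k^2\}$. The
second is taken from the strong approximation theorem of Berkes and Horv\'ath
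\cite{BH}. Wu \cite{Wu-2006} treats increments of general causal processes by
martingales and conditional characteristic functions, but that result does not
supply the ULIL.

The purpose of this note is to show that none of these tools is needed. We make
two observations. First, with blocks of length $\log^2n$, the sharp variance
bound for a short interval is immediate. The conditional density is bounded, so a
second visit to the interval within the same block is unlikely. Second, the
exponential inequality that controls the increments also gives the upper bound in
the ULIL, by a union bound over $\log^3n$ points and without chaining. Beyond
(\ref{series}), the only result quoted in the proof is Bernstein's inequality
for independent variables.

The individual devices are known. Alternating blocks and Bernstein's inequality
are used in \cite{BH,Kulik-GARCH}. Resampling the remote past, rather than
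truncating it, is taken from \cite[Section 4]{Wu-2005}. The small moment argument
in Lemma \ref{coupling} is that of \cite[Lemma 2.3]{BHK}. Bounding nearby
covariances by a conditional density is customary in kernel estimation, see
\cite{Bosq}, and the final inversion step goes back to \cite{Bahadur}.

Below, $C$ is a nonrandom constant that may change from line to line. It never
depends on the sample size, the level $y$ or the interval under consideration.
{\it Eventually} means almost surely for all $n\ge n_0(\omega)$. For an interval
$I\subset\R$, bounded or not, $|I|$ is its length and $F(I)=P(X_1\in I)$. We set
\[
S_n(I)=\sum_{i=1}^n\bigl(1_I(X_i)-F(I)\bigr),\qquad
\lambda_n=n^{-1/2}(\log\log n)^{1/2}.
\]

\section{Statement of results}

The assumptions of \cite[Theorem 2.1]{Kulik-GARCH} are
$\Exp\varepsilon_0^4<\infty$ and
\[
{\rm (H1)}\quad\sup_{x\in\R}|h'(x)|<\infty,\qquad\qquad
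{\rm (H2)}\quad\inf_{x\in\R}h(x)>0 .
\]
We have $\sigma_0^2\ge\delta$ and $f(x)=\Exp\,\sigma_0^{-1}h(x/\sigma_0)$. Hence
(H1) makes $f$ Lipschitz. It also makes $h$ bounded, as every Lipschitz
probability density is. Condition (H2) gives
$\inf f\ge\Exp\sigma_0^{-1}\inf h>0$.

\begin{thm}\label{main}
In the stationary GARCH model, let $\Exp|\varepsilon_0|^\kappa<\infty$ for some
$\kappa>0$, and let {\rm (H1)} hold. Then, for every set $J\subset(0,1)$ with
$\inf_{y\in J}f(Q(y))>0$,
\begin{equation}\label{BK}
\sup_{y\in J}|f(Q(y))q_n(y)-\alpha_n(y)|
=O_{a.s.}\bigl(n^{-1/4}(\log n)^{1/2}(\log\log n)^{1/4}\bigr).
\end{equation}
In particular, under {\rm (H2)} one may take $J=(0,1)$.
\end{thm}

\begin{remark}{\rm
The last assertion, with $\kappa=4$, is Kulik's theorem. Read literally, however,
(H2) is satisfied by no probability density on $\R$. Our proof does not exploit
this, and it is the reason for stating the theorem with a general $J$. If $h$ is
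merely positive, then every $J=[y_0,y_1]\subset(0,1)$ is allowed, which is the
version indicated in \cite[Remark 2.2]{Kulik-GARCH}.}
\end{remark}

The same estimates give the whole of $(0,1)$ under Cs\"org\H{o}-R\'ev\'esz type
conditions, which hold, for instance, for the Gaussian GARCH$(1,1)$ model. This
extension was suggested, but not carried out, in \cite[Remark 2.2]{Kulik-GARCH}.
It is proved in Section \ref{tails} and is not needed for Theorem \ref{main}.

\begin{thm}\label{whole}
In the stationary GARCH model, let $\Exp|\varepsilon_0|^\kappa<\infty$ for some
$\kappa>0$, and let $h$ be bounded. Suppose that $f$ is positive and
differentiable on $\{x:0<F(x)<1\}$ and that, for some $\Gamma<\infty$ and all
$y\in(0,1)$,
\begin{itemize}
\item[{\rm (CR1)}] $y(1-y)|f'(Q(y))|\le\Gamma f^2(Q(y))$;
\item[{\rm (CR2)}] $f(Q(y))\le\Gamma f(Q(v))$ for all $v$ between $y$ and $1/2$.
\end{itemize}
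Then {\rm (\ref{BK})} holds with $J=(0,1)$.
\end{thm}

\section{Proof of Theorem \ref{main}}

Sections \ref{s-var}--\ref{s-as} use only that $h$ is bounded and
$\Exp|\varepsilon_0|^\kappa<\infty$. Given the earlier innovations, $X_k$ has the
density $\sigma_k^{-1}h(\cdot/\sigma_k)$. Thus there are almost surely no ties in
the sample, and
\begin{equation}\label{cond}
P(X_k\in I\mid\varepsilon_{k-1},\varepsilon_{k-2},\ldots)\le C\min(1,|I|).
\end{equation}

\subsection{Coupling and variance bound}\label{s-var}

For $k\ge1$, let $X_k'=\sigma_k'\varepsilon_k$ be computed in the same way as
$X_k$, but with $\{\varepsilon_i,i\le0\}$ replaced by an independent copy.

\begin{lem}\label{coupling}
There is $\theta\in(0,1)$ such that, for all $k\ge1$ and all intervals $I$,
\[
P\bigl(1_I(X_k)\ne1_I(X_k')\bigr)\le C\theta^k .
\]
\end{lem}
{\it Proof.} Since $\gamma<0$, we can fix $d$ such that $Z=\|A_d\cdots A_1\|$ has
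$\Exp\log Z<0$. We have $\Exp Z^{\kappa/2}<\infty$, and $(Z^s-1)/s$ decreases to
$\log Z$ as $s\downarrow0$. So $\Exp Z^s<1$ for some $0<s\le\min(1,\kappa/2)$. By
submultiplicativity and independence, $\Exp\|A_j\cdots A_1\|^s\le C\rho^j$ for all
$j$, with some $\rho\in(0,1)$.

Now $\sigma_k^2$ is the first coordinate of (\ref{series}), where the replacement
affects only the terms with $j\ge k$. Therefore
\[
\Exp|X_k-X_k'|^{2s}
\le\Exp|\varepsilon_0|^{2s}\,\Exp|\sigma_k^2-(\sigma_k')^2|^s
\le C\sum_{j\ge k}\rho^j\le C\rho^k .
\]
Let $\eta>0$. If the two indicators differ, then either $|X_k-X_k'|>\eta$, or
$X_k$ is within $\eta$ of an endpoint of $I$. By Markov's inequality and
(\ref{cond}), this has probability at most $C\rho^k\eta^{-2s}+C\eta$. Take
$\eta=\theta^k$ with $\theta=\rho^{1/(1+2s)}$. \eop

\begin{lem}\label{variance}
For all $m\ge1$ and all intervals $I$, the quantity $v_m(I)=m^{-1}\Var\,S_m(I)$
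satisfies
\[
v_m(I)\le C\qquad\mbox{and}\qquad v_m(I)\le CF(I)\bigl(1+m\min(1,|I|)\bigr).
\]
\end{lem}
{\it Proof.} With $c_k=\Cov(1_I(X_0),1_I(X_k))$ we have
$v_m(I)\le F(I)+2\sum_{k=1}^{m-1}\max(c_k,0)$. The variable $X_k'$ has law $F$ and
is independent of $X_0$, so
\[
c_k=\Exp\bigl[1_I(X_0)\bigl(1_I(X_k)-1_I(X_k')\bigr)\bigr]\le C\theta^k .
\]
This gives the first bound. The second holds because
$c_k\le P(X_0\in I,X_k\in I)\le CF(I)\min(1,|I|)$ by (\ref{cond}). \eop

\subsection{A maximal exponential inequality}

We recall the maximal form of Bernstein's inequality (see, e.g.,
\cite[Theorem 1.6]{Freedman}). If $Z_1,\ldots,Z_M$ are independent and centered,
$|Z_j|\le m$ and $\sum_j\Var Z_j\le V$, then for $z>0$
\begin{equation}\label{bernstein}
P\Bigl(\max_{l\le M}|Z_1+\cdots+Z_l|>z\Bigr)
\le2\exp\Bigl(-\frac{z^2}{2(V+mz)}\Bigr).
\end{equation}
For $z=\sqrt{2Vt}+2mt$ the right-hand side is at most $2e^{-t}$.

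\begin{lem}\label{exponential}
For all integers $1\le m\le N$, all $t\ge1$ and all intervals $I$,
\[
P\Bigl(\max_{n\le N}|S_n(I)|>3\sqrt{Nv_m(I)t}+5mt\Bigr)\le4e^{-t}+CN\theta^m .
\]
\end{lem}
{\it Proof.} For $1\le j\le N/m$, the $j$th block consists of the indices
$(j-1)m<i\le jm$. For $i$ in this block, compute $X_i^*$ in the same way as $X_i$,
but with $\{\varepsilon_l,l\le(j-2)m\}$ replaced by an independent copy. One fresh
copy is used for each block. By Lemma \ref{coupling} and stationarity,
$1_I(X_i^*)=1_I(X_i)$ throughout all the blocks, except on an event of probability
at most $CN\theta^m$.

Let $Z_j$ be the sum of $1_I(X_i^*)-F(I)$ over the $j$th block. It has exactly the
law of $S_m(I)$. It depends only on the $j$th copy and on $\varepsilon_l$,
$(j-2)m<l\le jm$. So the $Z_j$ with $j$ odd are independent, and so are those with
$j$ even. Apply (\ref{bernstein}) to each of the two families, with $V=Nv_m(I)$
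and $z=\sqrt{2Vt}+2mt$. An incomplete last block contributes at most $m$ to
$|S_n(I)|$, and $2z+m\le3\sqrt{Vt}+5mt$. \eop

\subsection{Almost sure bounds for the empirical process}\label{s-as}

Put
\[
w_n(I)=F(I)\bigl(1+\min(1,|I|)\log^2n\bigr).
\]
This quantity increases with $I$. For $n\ge3$ it is at most $2F(I)\log^2n$, and it
is at most $2F(I)$ if $|I|\le\log^{-2}n$.

\begin{prop}\label{as}
Eventually,
\begin{equation}\label{incr}
|S_n(I)|\le C\bigl(\sqrt{nw_n(I)\log n}+\log^3n\bigr)
\quad\mbox{for all intervals }I,
\end{equation}
and
\begin{equation}\label{ulil}
\sup_{x\in\R}|F_n(x)-F(x)|\le C\lambda_n .
\end{equation}
\end{prop}
{\it Proof.} Let $N=2^k$, $N/2<n\le N$ and $m=\lceil\log^2N\rceil$. By Lemma
\ref{variance}, $v_m(I)\le C\min(1,w_n(I))$. Note that $\theta^m$ tends to zero
faster than any power of $1/N$.

Cut $\R$ into $N$ consecutive cells of $F$-measure $1/N$. At most $N^2$ intervals
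are unions of cells. Apply Lemma \ref{exponential} to each of them with
$t=3\log N$. The exceptional probabilities add up to $O(1/N)$, which is summable
in $k$. By the Borel-Cantelli lemma, (\ref{incr}) holds eventually for all these
intervals. In particular, each cell contains at most $C\log^3n$ of the points
$X_1,\ldots,X_n$. For an arbitrary interval $I$, let $I'$ be the (possibly empty)
union of the cells contained in $I$. Two cells cover $I\setminus I'$, so
$|S_n(I)-S_n(I')|\le C\log^3n$. As $w_n(I')\le w_n(I)$, this proves (\ref{incr}).

Next, let $M=\lceil\log^3N\rceil$. Apply Lemma \ref{exponential} with
$t=5\log\log N$ to the half-lines $(-\infty,Q(j/M)]$, $1\le j<M$. Now the
exceptional probabilities add up to $O(\log^{-2}N)=O(k^{-2})$. So eventually
$|S_n|\le Cn\lambda_n$ on all these half-lines. Any $(-\infty,x]$ is the disjoint
union of one of them (or the empty set) and an interval $I$ with $F(I)\le1/M$. For
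such an interval $w_n(I)\le2/\log n$, and (\ref{incr}) gives
$|S_n(I)|\le Cn^{1/2}$. This proves (\ref{ulil}). \eop

\subsection{Conclusion of the proof}\label{s-end}

For $y\in(0,1)$ write $x=Q(y)$ and $x_n=Q_n(y)$, and let
\[
I=(\min(x,x_n),\max(x,x_n)],\qquad T=F(x_n)-F(x)-f(x)(x_n-x).
\]
All the estimates below hold eventually, uniformly in $y$. We have $F(x)=y$ and,
as there are no ties, $|F_n(x_n)-y|\le1/n$. Hence, by (\ref{ulil}),
\begin{equation}\label{mass}
F(I)=|F(x_n)-y|\le C\lambda_n .
\end{equation}
In the identity
\[
n^{-1/2}\bigl(f(x)q_n(y)-\alpha_n(y)\bigr)
=T+\bigl[(F_n-F)(x_n)-(F_n-F)(x)\bigr]-\bigl[F_n(x_n)-y\bigr]
\]
the first bracket equals $\pm S_n(I)/n$. So (\ref{incr}) yields
\begin{equation}\label{master}
|f(Q(y))q_n(y)-\alpha_n(y)|
\le n^{1/2}|T|+C\sqrt{w_n(I)\log n}+Cn^{-1/2}\log^3n .
\end{equation}

Now let $y\in J$ and $c=\inf_{J}f\circ Q>0$. Since $f$ is Lipschitz, there is
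$\eta>0$, not depending on $y$, such that $f\ge c/2$ on $[x-\eta,x+\eta]$. Thus
$F(I)\ge\frac c2\min(|I|,\eta)$, and (\ref{mass}) forces $|I|\le C\lambda_n$.
Consequently,
\[
w_n(I)\le2F(I)\le C\lambda_n,\qquad |T|\le C|I|^2\le C\lambda_n^2 .
\]
As $\sqrt{\lambda_n\log n}=r_n$, the right-hand side of (\ref{master}) is at most
$Cr_n$. Theorem \ref{main} is proved. \eop

\section{Proof of Theorem \ref{whole}}\label{tails}

We follow the treatment of the tails in \cite{CR}, keeping the notation of Section
\ref{s-end}. Relations (\ref{mass}) and (\ref{master}) were obtained for all
$y\in(0,1)$ and without (H1). It is therefore enough to show that eventually,
uniformly in $y$,
\begin{equation}\label{goal}
w_n(I)\le C\lambda_n\qquad\mbox{and}\qquad|T|\le n^{-1}(\log n)^{C}.
\end{equation}
Put $u=F(x_n)$, $\ell=f\circ Q$ and $L=\log^3n$. We treat $y\le1/2$. For $y>1/2$
the argument is the same, with $1-y$, $1-u$ and right half-lines.

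Applying (\ref{incr}) to $(-\infty,x_n]$ gives $|u-y|\le C(\sqrt{uL/n}+L/n)$. We
insert $u\le y+|u-y|$ and use $C\sqrt{|u-y|L/n}\le\frac12|u-y|+\frac12C^2L/n$ to
get
\begin{equation}\label{weighted}
F(I)=|u-y|\le C\bigl(\sqrt{yL/n}+L/n\bigr).
\end{equation}
In particular $u\le3/4$. With $\nu=4\Gamma$, condition (CR1) gives
$|(\log\ell)'(v)|\le\nu/v$ on $(0,3/4]$, so that
\begin{equation}\label{ratio}
\bigl|\log\bigl(\ell(v)/\ell(v')\bigr)\bigr|\le\nu\,|\log(v/v')|,
\qquad v,v'\in(0,3/4].
\end{equation}
Since $x_n=Q(u)$ and $Q'=1/\ell$, we also have
\[
|I|=\Bigl|\int_y^u\frac{dv}{\ell(v)}\Bigr|,\qquad
T=\int_y^u\Bigl(1-\frac{\ell(y)}{\ell(v)}\Bigr)dv .
\]

{\it The bound on $w_n(I)$.} If $y\le L^{-3}$, then $F(I)\le Cn^{-1/2}/L$ by
(\ref{weighted}), and so $w_n(I)\le2F(I)\log^2n\le C\lambda_n$. If $y>L^{-3}$, then
$u\ge y/2$ by (\ref{mass}), and (\ref{ratio}) with $v'=3/4$ gives
$1/\ell\le CL^{3\nu}$ between $y$ and $u$. Hence
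$|I|\le CL^{3\nu}\lambda_n\le\log^{-2}n$ and $w_n(I)\le2F(I)\le C\lambda_n$.

{\it The bound on $T$.} If $y\ge L^2/n$, then $|u-y|\le C\sqrt{yL/n}\le y/2$ by
(\ref{weighted}), and (\ref{ratio}) gives $|T|\le C(u-y)^2/y\le CL/n$. Let
$y<L^2/n$, so that $|u-y|\le CL^2/n$. Each $F(X_i)$ is uniform on $(0,1)$. By the
Borel-Cantelli lemma, $F(X_i)\ge1/(i\log^3i)$ for all but finitely many $i$, and
so eventually $u\ge\min_{i\le n}F(X_i)\ge1/(nL)$. For $v$ between $y$ and $u$, the
ratio $\ell(y)/\ell(v)$ is at most $\Gamma$ if $u\ge y$, by (CR2). It is at most
$(y/u)^\nu\le L^{3\nu}$ if $u<y$, by (\ref{ratio}). Thus $|T|\le CL^{3\nu+2}/n$,
and (\ref{goal}) follows. \eop

\begin{ex}{\rm
Consider a stationary GARCH$(1,1)$ sequence with $a_1>0$ and standard normal $h$.
Then $f$ is positive, smooth, even, and decreasing on $(0,\infty)$, which gives
(CR2). By \cite[Theorem 2.1]{MS}, there is $\tau>0$ such that both
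$P(\sigma_0>x)$ and $P(|X_0|>x)$ are asymptotic to positive multiples of
$x^{-\tau}$. Moreover, $z^3h(z)\le CP(\varepsilon_0>z/2)$ for $z\ge0$. Hence, for
large $x$,
\begin{align*}
xf(x)&\ge\tfrac12h(1)P(x<\sigma_0\le2x)\ge x^{-\tau}/C,\\
x^2|f'(x)|&=\Exp\bigl[(x/\sigma_0)^3h(x/\sigma_0)\bigr]
\le CP(X_0>x/2)\le Cx^{-\tau}.
\end{align*}
So $(1-F)|f'|/f^2$ is bounded on $[0,\infty)$, and (CR1) follows by symmetry.
Therefore (\ref{BK}) holds for this model with $J=(0,1)$, even when $X_0$ has
infinite variance.}
\end{ex}

\end{document}
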